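# What Survives a Random Projection: Landmark Distances and Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Margins, norm constraints and supports of small Gaussian width each allow a function to be predicted from a random projection of its input. We find a condition that is also necessary, up to a polynomial change of dimension. Let the inputs lie in the unit ball, and let $k$ Gaussian measurements be read at noise level $\sigma$. We prove that the mean output of any bounded decoder is determined, to fixed accuracy, by approximate distances to $(2/\sigma)^{O(k)}$ fixed landmarks. Relative accuracy $1/k$ in these distances suffices, up to a logarithm of $k/\sigma$. For constant $\sigma$, accuracy of order $1/\sqrt k$ suffices, and both parameters are optimal. This is a converse to the Johnson–Lindenstrauss lemma. It extends to noiseless measurements for Lipschitz targets predicted throughout the ball. On the sphere, at constant noise level, the condition reduces to a single regulariser, the Gaussian width $W$ of the gradients. The projection dimension needed then lies between the orders $W$ and $W^2$.

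## Introduction

Kabán (2019) proposed measuring the difficulty of a learning problem by how much a random projection distorts its loss. Estimating this distortion in four models produced four conditions: a margin distribution, a weight norm, a Frobenius norm, and the Gaussian width of the support. That paper ends by asking which other geometric structures are benign.

Further sufficient conditions have since been found (Reeve and Kabán 2021; Palias and Kabán 2023; Kabán and Reeve 2024). They join earlier results on robust concepts (Arriaga and Vempala 2006), doubling sets (Indyk and Naor 2007) and ensembles (Cannings and Samworth 2017). A list of sufficient conditions cannot show that nothing has been missed. For that we need a converse, which starts from an arbitrary successful decoder and extracts geometry from it.

We prove such a converse. The Johnson–Lindenstrauss (JL) lemma (1984) says that a projection reveals approximate distances to exponentially many fixed points. We show that, at finite precision, these distances account for everything that can be predicted from it. The target, the decoder and the input distribution are arbitrary, apart from boundedness. The ambient dimension does not appear, and the precision enters the resulting dimension only through logarithms.

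Two consequences follow. Any JL embedding can replace the Gaussian one in any such prediction task, at polynomial cost. Also, on the sphere at constant precision, the conditions listed above are instances of one regulariser, which no decoder can escape.

Earlier converses address narrower questions. Larsen and Nelson (2017) determine the dimension needed to preserve distances. Bandeira, Mixon, and Recht (2014) study when two convex bodies remain disjoint. Sao (2026) quantifies what is retained about specific statistics of Gaussian data. The closest in spirit is the theorem of Andoni, Krauthgamer, and Razenshteyn (2015), which derives an embedding from a sketch, for the task of estimating a norm. We know of no earlier characterisation for general targets and decoders.

## Framework

### Notations and Problem Setup

We write $|\cdot|$ for the Euclidean norm, $B^d$ for the unit ball, and $\gamma$ for a standard Gaussian vector in $\mathbb R^d$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

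Let $R\in\mathbb R^{k\times d}$ have independent $N(0,1)$ entries. The *sketch* of $x\in B^d$ at precision $\sigma\in(0,1]$ is
$$y=Rx+\sigma\xi,\qquad \xi\sim N(0,I_k).$$
A *decoder* is any measurable function $\psi(R,y)\in[0,1]$. Its *ensemble* is $F(x)=E\,\psi(R,Rx+\sigma\xi)$.

Some precision or regularity assumption is unavoidable, since one exact measurement almost surely identifies a point of any given countable set. The noise model covers two common cases. If a decoder is $L$-Lipschitz in $y/\sqrt k$, the noise changes its output by at most $L\sigma$ on average. If measurements are rounded to a randomly shifted grid of step $t$, the noise changes the result with probability at most $k\sigma/t$.

We use one likelihood estimate repeatedly. Let $P$ be a centred Gaussian law of $(r,y)\in\mathbb R^d\times\mathbb R$ with $\operatorname{Var}y\le2$ and $\operatorname{Var}(y\mid r)\ge s$. Let $\nu$ have the same marginal on $r$, with $y\sim N(0,4)$ independent of $r$. Then $dP/d\nu\le2s^{-1/2}e^{y^2/8}$, so
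$$\|dP/d\nu\|_{L^2(\nu)}^2=E_P[dP/d\nu]\le3/\sqrt s.\tag{1}$$

### Definitions of Concepts

Fix a distribution $\mu$ on $B^d$ and a measurable target $f:B^d\to[0,1]$.

**Definition 1.** *The distortion of $f$ in dimension $k$ is*
$$\operatorname{Dist}_k(f)=\inf_\psi E_{x\sim\mu}E\,|\psi(R,Rx+\sigma\xi)-f(x)|.$$

This is the compressive distortion of Kabán (2019) at finite precision, with all decoders admitted as the auxiliary class. The target may be a predictor, a class probability, or a loss at a fixed label. The measure $\mu$ may be empirical.

**Definition 2.** *Put $D_a(x)=|x-a|^2+\sigma^2$. For a finite set of landmarks $\mathcal L\subset\mathbb R^d$, let*
$$\Delta_{\mathcal L}(x,x')=\max_{a\in\mathcal L}\Big|\ln\frac{D_a(x)}{D_a(x')}\Big|.$$
*A function $h:B^d\to[0,1]$ is a $(b,\Lambda)$-landmark rule if it is $\Lambda$-Lipschitz for some $\Delta_{\mathcal L}$ with $\ln|\mathcal L|\le b$. We write $\operatorname{App}_{b,\Lambda}(f)$ for the infimum of $E_\mu|h-f|$ over these rules.*

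We will often use the following form of McShane's extension. If $|F(x)-F(x')|\le\varepsilon+\varrho(x,x')$ for a pseudometric $\varrho$, then
$$h(x)=\inf_{x'}\,[F(x')+\varrho(x,x')]\tag{2}$$
is 1-Lipschitz for $\varrho$ and lies within $\varepsilon$ of $F$ on the domain of $F$.

## Generic Characterisation

**Theorem 3.** *Let $F$ be the ensemble of any decoder in dimension $k$ at precision $\sigma\in(0,1]$. For $\varepsilon\in(0,1/2]$, put*
$$b_k=C\Big(k\ln\frac2\sigma+\ln\frac1\varepsilon\Big),\qquad \Lambda_k=C\min\Big\{\frac{\sqrt k}{\sigma^2},\ k\ln\frac{2k}{\sigma\varepsilon}\Big\}.$$
*There is a set $\mathcal L$ with $\ln|\mathcal L|\le b_k$ such that, for all $x,x'\in B^d$,*
$$|F(x)-F(x')|\le\varepsilon+\Lambda_k\,\Delta_{\mathcal L}(x,x').$$

**Corollary 4.** *For every $\mu$ and $f$, and all $m\ge b\ge1$ and $\Lambda>0$,*
$$\operatorname{App}_{b_k,\Lambda_k}(f)\le\operatorname{Dist}_k(f)+\varepsilon,\qquad \operatorname{Dist}_m(f)\le\operatorname{App}_{b,\Lambda}(f)+C\Lambda\sqrt{b/m}.$$

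A problem is therefore compressible if and only if it is close to a landmark rule, up to a polynomial change of parameters. Applying both inequalities takes dimension $k$ to $C\Lambda_k^2b_k/\varepsilon^2$. This is $O(k^2)$ for fixed $\sigma$ and $\varepsilon$, and at most $k^3/\varepsilon^2$ times logarithmic factors in general.

The difficulty is to keep $\Lambda_k$ polynomial when the likelihood ratios between sketches are exponentially large. We arrange for these ratios to affect only the number of landmarks, through the following lemma.

**Lemma 5.** *Let $t(w)$, with $w\sim\nu$, be a random vector in the unit ball of a real separable Hilbert space. Let $K\ge1$ and $\delta\in(0,1)$. There are points $w_1,\dots,w_N$, with $N\le(CK/\delta)^4$, such that*
$$E_P|\langle t,u\rangle|\le\max_l|\langle t(w_l),u\rangle|+\delta|u|$$
*for every $u$ and every probability measure $P$ with $\|dP/d\nu\|_{L^2(\nu)}\le K$.*

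*Proof.* For $|u|=1$ and $\theta\in[0,1]$, let
$$e_{u,\theta}=(|\langle t,u\rangle|-\theta)_+=(\langle t,u\rangle-\theta)_++(-\langle t,u\rangle-\theta)_+.$$
Each summand is a 1-Lipschitz function of a bounded linear form in $(t,1)$. By symmetrisation and Rademacher contraction (Ledoux and Talagrand 1991), some sample of size $N$ has all its empirical means within $C/\sqrt N$ of the means $E_\nu e_{u,\theta}$.

Given $u$, take $\theta=\max_l|\langle t(w_l),u\rangle|$. Then $e_{u,\theta}$ vanishes on the sample, so $E_\nu e_{u,\theta}^2\le E_\nu e_{u,\theta}\le C/\sqrt N$. Cauchy–Schwarz gives $E_Pe_{u,\theta}\le CKN^{-1/4}$. ∎

The next lemma handles a single scale.

**Lemma 6.** *Let $R$ have $m$ rows, let $|\psi|\le1$, and let $\kappa,\delta\in(0,1)$. On the set $Q=\{(z,v):|z|^2+\kappa\le v\le1\}$, define*
$$\Phi(z,v)=E\,\psi\big(R,\,Rz+\sqrt{v-|z|^2}\,\xi\big).$$
*There is a set $T\subset B^d$ with $\ln|T|\le C(m\ln(2/\kappa)+\ln(1/\delta))$ such that, on $Q$,*
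$$|\Phi(z,v)-\Phi(z',v')|\le\delta+\frac{C\sqrt m}{\kappa}\Big(\max_{t\in T}|\langle t,z-z'\rangle|+|v-v'|\Big).$$

*Proof.* The pairs $(r_i,y_i)$ of rows and measurements are independent centred Gaussian vectors with covariance
$$\Sigma=\begin{pmatrix}I&z\\z^T&v\end{pmatrix}.$$
This matrix is affine in $(z,v)$, and $Q$ is convex. Its nontrivial $2\times2$ block has determinant at least $\kappa$ and trace at most 2, so $\Sigma\succeq(\kappa/2)I$.

Put $\tau=\kappa/4$ and $\varphi(M)=E\,\psi(M+\sqrt\tau(G,\xi))$, where $G\in\mathbb R^{m\times d}$ and $\xi\in\mathbb R^m$ are standard Gaussian. Then $\Phi(z,v)=E_P\varphi$, with $P=N(0,\Sigma-\tau I)^{\otimes m}$. Let $P_\lambda$, $0\le\lambda\le1$, be these laws along the segment from $(z',v')$ to $(z,v)$. The Gaussian interpolation formula gives
$$\Phi(z,v)-\Phi(z',v')=\int_0^1E_{P_\lambda}\big[\langle V,z-z'\rangle+U(v-v')\big]\,d\lambda,\tag{3}$$
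where
$$V(M)=\sum_i\nabla_{r_i}\partial_{y_i}\varphi=\frac1\tau E\big[\psi(M+\sqrt\tau(G,\xi))\,G^T\xi\big],$$
$$U(M)=\frac12\sum_i\partial_{y_i}^2\varphi=\frac1{2\tau}E\big[\psi(M+\sqrt\tau(G,\xi))\,(|\xi|^2-m)\big].$$
Since $E\langle G^T\xi,u\rangle^2=m|u|^2$ and $\operatorname{Var}|\xi|^2=2m$, both $|V|$ and $|U|$ are at most $\sqrt m/\tau$.

We have $\Sigma-\tau I\succeq\tau I$, and the marginal of the rows under $P$ does not depend on $(z,v)$. By (1), one reference law $\nu$ therefore satisfies $\|dP/d\nu\|_2\le K:=(3/\sqrt\tau)^{m/2}$ throughout $Q$. Apply Lemma 5 to $t=\tau V/\sqrt m$ with accuracy $\delta\tau/(2\sqrt m)$, and substitute into (3). ∎

Lemma 6 costs a power of the noise level. We remove this cost by showing that a decoder can use fine precision only near a limited set of inputs. Elsewhere, the distance to that set plays the role of noise.

**Lemma 7.** *Let $|\psi|\le1$ and $H(x)=E\,\psi(r,\langle r,x\rangle+\sigma\xi)$, with a single Gaussian row $r$. Let $\delta\in(0,1/2]$ and $\ell=\ln(2/(\sigma\delta))$. There is a set $\mathcal L$ with $\ln|\mathcal L|\le C\ell$ such that, on $B^d$,*
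$$|H(x)-H(x')|\le\delta+C\ell\,\Delta_{\mathcal L}(x,x').$$

*Proof.* It suffices to obtain additive error $C\delta$. Setting $\psi(r,y)=0$ for $|y|>1/\delta$ changes $H$ by at most $2\delta^2$. We may therefore assume $\int\psi(r,y)^2dy\le2/\delta$.

*Splitting frequencies.* Taking the Fourier transform in $y$,
$$H(x)=\frac1{2\pi}E_r\int\hat\psi(r,\omega)\,e^{i\omega\langle r,x\rangle-\sigma^2\omega^2/2}\,d\omega.$$
Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Consider the scales $\rho=2^j\sigma\le\sqrt2$, $j\ge0$. There are at most $C\ell$ of them.

For $j\ge1$, put $\Omega=6\sqrt\ell/\rho$. Split $H=H_\rho^{\rm lo}+H_\rho^{\rm hi}$ by inserting $\chi(\omega/\Omega)$ and $1-\chi(\omega/\Omega)$ into the integral. The multiplier $\chi(\omega/\Omega)e^{\omega^2/(2\Omega^2)}$ is the transform of a kernel whose $L^1$ norm is an absolute constant. Convolving $\psi$ with this kernel gives a function $\psi_\rho$ with $|\psi_\rho|\le C$ and
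$$H_\rho^{\rm lo}(x)=E\,\psi_\rho(r,\langle r,x\rangle+\sqrt{s_\rho}\,\xi),\qquad \frac{\rho^2}{36\ell}\le s_\rho\le2\rho^2,\tag{4}$$
where $s_\rho=\sigma^2+\Omega^{-2}$. For $j=0$, take $H_\rho^{\rm hi}=0$, $\psi_\rho=\psi$ and $s_\rho=\sigma^2$. Then (4) still holds.

*High frequencies matter in few places.* The value $H_\rho^{\rm hi}(x)$ is an inner product in $L^2(N(0,I)\otimes d\omega/2\pi)$. One factor is $\hat\psi$, of squared norm at most $2/\delta$. The other is a function $e_x$ satisfying
$$0\le\langle e_x,e_{x'}\rangle=\frac1{2\pi}\int(1-\chi(\omega/\Omega))^2e^{-\sigma^2\omega^2-\omega^2|x-x'|^2/2}d\omega\le\frac{e^{-\Omega^2|x-x'|^2/2}}\sigma.$$
Suppose $n$ points of $B^d$, at mutual distances at least $\rho/2$, all have $|H_\rho^{\rm hi}|>\delta$. Summing with the appropriate signs and using Cauchy–Schwarz,
$$n^2\delta^2\le\frac2{\delta\sigma}\big(n+n^2e^{-4\ell}\big).$$
Hence $n\le4/(\sigma\delta^3)$. Choose a maximal such set at each scale, and let $\mathcal L_0$ be their union together with the origin. By maximality,
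$$\operatorname{dist}(x,\mathcal L_0)\ge\rho/2\quad\Longrightarrow\quad|H_\rho^{\rm hi}(x)|\le\delta.\tag{5}$$

*The landmarks.* For every $a\in\mathcal L_0$ and every scale $\rho$, apply Lemma 6 to
$$(r,y)\mapsto\psi_\rho(r,\langle r,a\rangle+4\rho y)/C,$$
with $m=1$ and $\kappa=1/(576\ell)$. Call the resulting set $T_{a,\rho}$. Let $\mathcal L$ consist of $\mathcal L_0$ and all points $a+\rho t$ with $t\in T_{a,\rho}$. Then $\ln|\mathcal L|\le C\ell$.

*Comparing two inputs.* Write $\Delta=\Delta_{\mathcal L}(x,x')$. The claim is trivial unless $\Delta\le\ln2$. Let $a$ be a point of $\mathcal L_0$ nearest to $x$, and choose the scale with $\rho^2\le D_a(x)<4\rho^2$.

If $j\ge1$, then $\sigma^2\le\rho^2/4$. Every $a'\in\mathcal L_0$ has $D_{a'}(x)\ge\rho^2$ and $D_{a'}(x')\ge\rho^2/2$, so (5) applies to both inputs. If $j=0$, the high-frequency part is zero. It remains to compare the low-frequency parts.

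Put $z=(x-a)/(4\rho)$ and $v=|z|^2+s_\rho/(16\rho^2)$, and define $z',v'$ likewise. Since $D_a(x')\le8\rho^2$, both pairs lie in $Q$. By (4) and Lemma 6,
$$|H_\rho^{\rm lo}(x)-H_\rho^{\rm lo}(x')|\le C\delta+C\ell\Big(\max_{t\in T_{a,\rho}}\frac{|\langle t,x-x'\rangle|}\rho+\frac{|D_a(x)-D_a(x')|}{\rho^2}\Big).$$
Finally,
$$2\rho\langle t,x-x'\rangle=[D_a(x)-D_a(x')]-[D_{a+\rho t}(x)-D_{a+\rho t}(x')].\tag{6}$$
All four values of $D$ are at most $16\rho^2$, so each bracket has absolute value at most $16\rho^2\Delta$. ∎

*Proof of Theorem 3.* For the first bound on $\Lambda_k$, apply Lemma 6 to $(R,y)\mapsto\psi(R,2y)$. Take $z=x/2$, $v=D_0(x)/4$, $\kappa=\sigma^2/4$ and $\delta=\varepsilon$. Let $\mathcal L=\{0\}\cup T$. All the relevant values of $D$ are at most 5, so (6) with $a=0$ and $\rho=1$ gives the result.

For the second bound, we replace $x$ by $x'$ in one measurement at a time. Let $P_x$ be the law of one pair $(r_i,y_i)$. Let $\psi_{i,w}$ be the decoder with the other $k-1$ pairs fixed at $w$, and put $H_{i,w}(x)=E_{P_x}\psi_{i,w}$. Then
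$$F(x)-F(x')=\sum_{i=1}^kE_{w\sim Q_i}[H_{i,w}(x)-H_{i,w}(x')],\qquad Q_i=P_x^{\otimes(i-1)}\otimes P_{x'}^{\otimes(k-i)}.$$

Let $p_x=dP_x/d\nu$, with $\nu$ as in (1). Then $\|p_x\|_2^2\le3/\sigma$, and
$$H_{i,w}(x)-H_{i,w}(x')=\langle\psi_{i,w},\,p_x-p_{x'}\rangle_{L^2(\nu)},\qquad\|\psi_{i,w}\|_2\le1.$$
Put $\delta=\varepsilon/(2k)$. For each $i$, apply Lemma 5 to $w\mapsto\psi_{i,w}$, with reference law $\nu^{\otimes(k-1)}$, $K=(3/\sigma)^{(k-1)/2}$ and accuracy $\delta\sigma/4$. This gives at most $(CK/(\delta\sigma))^4$ values $w_l$, which do not depend on $x,x'$. The $i$th summand has absolute value at most
$$\delta+\max_l|H_{i,w_l}(x)-H_{i,w_l}(x')|.$$
Apply Lemma 7 to every $H_{i,w_l}$, and let $\mathcal L$ be the union of the landmark sets. Then $\ln|\mathcal L|\le b_k$, and each of the $k$ summands is at most $2\delta+C\ell\,\Delta_{\mathcal L}(x,x')$ in absolute value. ∎

*Proof of Corollary 4.* By Jensen's inequality, $E_\mu|F-f|$ is at most the distortion of the decoder. Theorem 3 and (2) then give the first inequality.

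For the second, write a landmark rule as $h(x)=J((\ln D_a(x))_{a\in\mathcal L})$. By (2), $J$ extends to a $[0,1]$-valued function that is $\Lambda$-Lipschitz for the maximum norm. With $m$ measurements, $|y-Ra|^2/m$ has the law of $D_a(x)\chi_m^2/m$. Moreover,
$$\Pr\{|\ln(\chi_m^2/m)|>t\}\le2e^{-cm\min(t^2,t)}.$$
Feed the logarithms of these estimates to $J$. By a union bound, their expected maximum error is at most $C\sqrt{b/m}$. ∎

## Examples and Consequences

### Three Extremal Decoders

**Theorem 8.** *Let $k$ be sufficiently large, $\sigma\in(0,1]$ and $N\ge1$, and let $d$ be sufficiently large in terms of these. For each inequality below there is a decoder with the following property. If its ensemble satisfies $|F(x)-F(x')|\le0.1+\Lambda\Delta_{\mathcal L}(x,x')$ on $B^d$, with $|\mathcal L|\le N$ and $\Lambda\ge1$, then*

*(a) $\Lambda^2N\ge c(2/\sigma)^{ck}$;  (b) $\Lambda\ge c\sqrt k$;  (c) $\Lambda^2\ln(2N)\ge ck^2$.*

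Thus the exponent $k\ln(2/\sigma)$ in the number of landmarks is optimal. At constant precision, so are the sensitivity $\sqrt k$ and the passage from $k$ to $k^2$ in Corollary 4.

*Proof.* Suppose $x,x'$ are unit vectors, $x'\perp\mathcal L$, and $|\langle a,x\rangle|\le\theta|a|$ for all $a\in\mathcal L$. Then $|D_a(x)-D_a(x')|\le\theta D_a(x')$, so $\Delta_{\mathcal L}(x,x')\le2\theta$ when $\theta\le1/2$. If also $F(x)-F(x')\ge0.3$, it follows that $\Lambda\theta\ge0.1$. We construct such a pair in each case.

(a) Output 1 when $|y-Re_i|^2\le2\sigma^2k$ for some $i\le n$. Then $F(e_i)\ge0.9$. Take $x'$ orthogonal to $e_1,\dots,e_n$ and $\mathcal L$. On this input, each test succeeds with probability at most $(\beta e^{1-\beta})^{k/2}\le(\sigma/2)^{ck}$, where $\beta=2\sigma^2/(2+\sigma^2)$. So $F(x')\le0.1$ for $n=\lfloor(2/\sigma)^{ck}/10\rfloor$. Some $x=e_i$ has a projection of length at most $\theta=\sqrt{N/n}$ on the span of $\mathcal L$.

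(b) Output 1 when $\langle Re_1,y\rangle>0$. Take $x'$ orthogonal to $e_1$ and $\mathcal L$, and put $x=\theta e_1+\sqrt{1-\theta^2}\,x'$ with $\theta=2/\sqrt k$. Then $F(x')=1/2$, while $F(x)\ge0.8$ for large $k$.

(c) Let $\Pi$ project onto a subspace of dimension $n=\lfloor ck^2\rfloor$. The vectors $y_i\Pi r_i$ have mean $\Pi x$ and covariance at most $3\Pi$. The average of their inner products over distinct pairs therefore has mean $|\Pi x|^2$ and variance at most $12/k+18n/(k(k-1))$. Threshold it at $1/2$. Then $F\ge0.9$ on unit vectors in the subspace, and $F\le0.1$ on unit vectors orthogonal to it. A random unit $x$ in the subspace allows $\theta=C\sqrt{\ln(2N)/n}$ with positive probability. ∎

### Exact Projections and Other Embeddings

For Lipschitz targets, the precision assumption can be removed.

**Corollary 9.** *Let $f:B^d\to[0,1]$ be $L$-Lipschitz, with $L\ge1$, and let $\varepsilon\in(0,1/2]$. Suppose a decoder satisfies $E|\psi(R,Rx)-f(x)|\le\varepsilon$ for every $x\in B^d$. Then $f$ is uniformly within $5\varepsilon$ of a $(b_m,\Lambda_m)$-landmark rule, where $\sigma=\varepsilon/(8L)$ and $m\le C(k+\ln(1/\varepsilon))$.*

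*Proof.* By Theorem 3, it suffices to build a decoder with error at most $4\varepsilon$ at precision $\sigma$.

If $d\le C(k+\ln(1/\varepsilon))$, least squares with $2d+2$ rows recovers $x$ with mean squared error at most $\sigma^2$. Project the estimate onto $B^d$ and apply $f$.

Otherwise, let $\tilde x=(1-4\sigma)x+2\sigma u$, with $u\sim N(0,I/d)$ independent of $R$. Outside an event of probability $2\varepsilon$, we have $|u|\le2$ and $RR^T/d\succeq I/4$ (Vershynin 2018). The first condition gives $\tilde x\in B^d$ and $|f(\tilde x)-f(x)|\le\varepsilon$. Under the second, adding Gaussian noise of covariance $4\sigma^2RR^T/d-(1-4\sigma)^2\sigma^2I$ to $(1-4\sigma)y$ reproduces the law of $R\tilde x$ given $R$. Apply $\psi$ and average over the added noise. ∎

**Corollary 10.** *Suppose a decoder at precision $\sigma$ has $E|\psi(R,y)-f(x)|\le\varepsilon$ for every $x$ in a set $X\subseteq B^d$. Let $\mathcal L$ be given by Theorem 3, and put $\eta=\varepsilon/(2\Lambda_k)$. For $x\in X$, any estimates of the distances $|x-a|$, $a\in\mathcal L$, within factors $e^{\pm\eta}$ determine $f(x)$ to within $3\varepsilon$.*

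*Proof.* The landmark rule from (2) is within $2\varepsilon$ of $f$ on $X$. The estimates give every $\ln D_a(x)$ to within $2\eta$. Apply the extension $J$ from the proof of Corollary 4. ∎

Hence any JL transform, including sparse and fast ones, can perform the same task in dimension polynomial in $k$ and $\ln(2/\sigma)$, for fixed $\varepsilon$. Oymak and Tropp (2018) prove much sharper universality for specific embedding and recovery problems. Here the task is arbitrary.

The terminal embedding theorem of Narayanan and Nelson (2019) supplies one nonlinear map into dimension $O(\eta^{-2}\ln|\mathcal L|)$ that preserves the distances from *every* point to $\mathcal L$. So a guarantee that held separately for each input can be made to hold for all inputs at once.

### A Universal Regulariser

**Definition 11.** *The width $W(h)$ of a function on a subset of $\mathbb R^d$ is the infimum of $E\|\gamma\|$ over all seminorms with $|h(x)-h(x')|\le\|x-x'\|$ on that subset.*

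For a smooth function on a convex domain with interior, $W(h)=E\sup_x|\langle\nabla h(x),\gamma\rangle|$. This is essentially the gradient complexity that Eldan (2018) introduced for nonlinear large deviations.

**Theorem 12.** *Consider functions on the unit sphere with values in $[0,1]$, and let $\sigma\in(0,1]$.*

*(i) Every ensemble in dimension $k$ has width at most $W_k=Ck\sigma^{-2}\sqrt{\ln(2/\sigma)}$.*

*(ii) Every $h$ has a decoder with expected error at most $CW(h)/\sqrt k$ at each point.*

*Consequently, for every $\mu$ on the sphere and every $f$,*
$$\inf_{W(h)\le W_k}E_\mu|f-h|\ \le\ \operatorname{Dist}_k(f)\ \le\ \inf_h\Big[E_\mu|f-h|+\frac{CW(h)}{\sqrt k}\Big].$$

*Proof.* (i) Use (3) as in the first part of the proof of Theorem 3. On the sphere, $v=v'$. Put $q=\max(2,2\ln K)$. Interpolation between $L^1$ and $L^2$ gives $\|dP_\lambda/d\nu\|_{q/(q-1)}\le K^{2/q}\le e$. By Hölder's inequality, $F$ is 1-Lipschitz for the seminorm
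$$\|u\|=e\,\|\langle V,u\rangle\|_{L^q(\nu)}.$$
The Gaussian moment bound gives $E\|\gamma\|\le e\sqrt q\,\sup|V|\le W_k$.

(ii) Extend $h$ to $\mathbb R^d$ by (2), clip it to $[0,1]$, and output $h(R^Ty/k)$. We have
$$R^Ty/k-x=\big(\langle Rx,y\rangle/k-1\big)x+|y|\,g/k,$$
where $g$ is standard Gaussian on $x^\perp$ and independent of $y$. Jensen's inequality gives $E\|g\|\le E\|\gamma\|$ and $\|x\|\le\sqrt{\pi/2}\,E\|\gamma\|$. Both scalar coefficients have mean absolute value at most $C/\sqrt k$. ∎

Part (i) is sharp in $k$. For the ensemble of Theorem 8(c), compare random unit vectors in two orthogonal $n$-dimensional subspaces, one of them the range of $\Pi$. This gives $0.8\le CE\|\gamma\|/\sqrt n$, so its width is at least $ck$.

In the table, $\phi$ is $L$-Lipschitz. The first three rows give the types of regulariser found by Kabán (2019). The last two are further benign structures.

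| Function | Upper bound on its width |
|---|---|
| $\phi(\langle w,x\rangle)$, including margin losses | $L\lvert w\rvert$ |
| $\phi(Mx)$ | $L\lVert M\rVert_{\rm Fro}$ |
| $\sum_iv_i\phi(\langle w_i,x\rangle)$ | $L\sum_i\lvert v_i\rvert\lvert w_i\rvert$ |
| $L$-Lipschitz for the maximum norm | $L\sqrt{2\ln(2d)}$ |
| $L$-Lipschitz for the operator norm on $n\times n$ inputs | $2L\sqrt n$ |

The nearest neighbour example also fits, although with a worse dependence on accuracy. On a subset $X$ of the sphere,
$$L|x-x'|\le\varepsilon+\frac{L^2}{2\varepsilon}\langle x,x-x'\rangle.$$
So every $L$-Lipschitz function on $X$ is within $\varepsilon$ of one with width at most $(L^2/2\varepsilon)\,E\sup_{x\in X}|\langle x,\gamma\rangle|$.

The width alone also controls generalisation. The seminorm may vary with the function, so it may be learned from the data.

**Corollary 13.** *On any $N\ge2$ points of the sphere, the class of $[0,1]$-valued functions of width at most $W$ has empirical Rademacher complexity at most $CW/\sqrt{\ln N}+1/\sqrt N$. If $d\ge N$, some sample gives at least $c\min(1,W/\sqrt{\ln N})$.*

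The sample size is thus dimension-free and exponential in $W^2/\varepsilon^2$. Magen and Shamir (2023) found this behaviour for the subclass $\phi(Mx)$.

*Proof.* Subtract from each function its value at a fixed point. These constants contribute at most $1/\sqrt N$, and the remainders are bounded by $CW$. By the proof of Theorem 12(ii) with $\sigma=1$, each remainder is within $CW/\sqrt k$ of a function $\langle\psi,p_x^{\otimes k}\rangle$ with $|\psi|\le CW$. By (1), this linear class has complexity at most $CW3^{k/2}/\sqrt N$. Take $k=\lceil\frac12\log_3N\rceil$.

For the lower bound, use the points $e_1,\dots,e_N$. For $S\subseteq\{1,\dots,N\}$, use the function $\theta\max_{i\in S}(x_i)_+$, with $\theta=\min(1,W/\sqrt{2\ln(2N)})$ and an empty maximum equal to zero. ∎

### Decoders That Do Not Know the Noise Law

The decoder of Theorem 12(ii) treats $R^Ty/k$ as $x$ plus noise of size $k^{-1/2}$ in each direction. We now show that the gap between $W$ and $W^2$ closes if a Lipschitz decoder must work for all such noise.

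Call $\zeta$ *sub-Gaussian* if $Ee^{\langle u,\zeta\rangle}\le e^{|u|^2/2}$ for all $u$. Let $f$ be $L$-Lipschitz on $B^d$. Write $W_\varepsilon(f)$ for the least width of a function uniformly within $\varepsilon$ of $f$. Write $k_\varepsilon(f)$ for the least $k\ge1$ at which some $3L$-Lipschitz $\psi:\mathbb R^d\to\mathbb R$ satisfies
$$E|\psi(x+\zeta/\sqrt k)-f(x)|\le\varepsilon$$
for all $x\in B^d$ and all sub-Gaussian $\zeta$.

**Theorem 14.** *For $0<\varepsilon\le L$,*
$$c\,W_{16\varepsilon}(f)^2/L^2\ \le\ k_\varepsilon(f)\ \le\ 1+C\,W_{\varepsilon/4}(f)^2/\varepsilon^2.$$

*Proof. Upper bound.* Take a seminorm for an $\varepsilon/4$-approximation of $f$. If $x'=x+u+v$ and $\lambda=1/(1+|v|)$, then $\lambda x$ and $\lambda(x+u)$ lie in $B^d$. Comparing through these points gives
$$|f(x)-f(x')|\le\varepsilon/2+\|u\|+3L|v|.$$
Define $\psi$ by (2), using the seminorm $w\mapsto\inf_{u+v=w}(\|u\|+3L|v|)$. Talagrand's comparison theorem states that $E\|\zeta\|\le CE\|\gamma\|$ for sub-Gaussian $\zeta$ (Vershynin 2018, Section 8.6). The bound follows.

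*Lower bound.* Let $\psi$ be a decoder for $k$, and put $A=8L\sqrt k/\varepsilon$. Fix a finite set $X\subset B^d$. We first prove that any random pair in $X$, coupled with $\gamma$, satisfies
$$E[\gamma\mid x,x']=A(x-x')\quad\Longrightarrow\quad E|f(x)-f(x')|\le3\varepsilon.\tag{7}$$

Whenever $f(x)<f(x')$, swap the pair and negate $\gamma$. The resulting vector $\tilde\gamma$ satisfies the same conditional identity. Its density relative to the standard Gaussian law is at most 2.

Let $y_t=x'+t(x-x')+g/(2\sqrt k)$, with $g$ an independent standard Gaussian vector. The laws of $y_t$ solve the continuity equation with the bounded Lipschitz velocity field
$$E[x-x'\mid y_t=y]=A^{-1}E[\tilde\gamma\mid y_t=y].$$
Its flow $Y_t$, started at $Y_0=y_0$, therefore has the law of $y_t$.

Choose $t$ uniformly in $[0,1]$, and draw $\Gamma$ from the conditional law of $\tilde\gamma$ given $y_t=Y_t$. Then $\Gamma$ has the law of $\tilde\gamma$, it depends on $x'$ only through $Y_0$, and
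$$Y_1=Y_0+A^{-1}E[\Gamma\mid Y_0,x'].$$
The mutual information between $Y_0$ and $x'$ is at most $2k$. Hence the law of $\Gamma$ given $x'$ has mean relative entropy at most $2k+\ln2\le3k$ with respect to $N(0,I)$.

Talagrand's (1996) transport inequality bounds the squared Wasserstein distance to $N(0,I)$ by twice the relative entropy. We can therefore write $\Gamma=\Gamma'+e$, where $\Gamma'$ is standard Gaussian given $x'$ and $E|e|^2\le6k$. It follows that
$$Y_1=x'+\frac\zeta{\sqrt k}+\frac{E[e\mid Y_0,x']}A,\qquad\zeta=\frac g2+\frac{\sqrt k}AE[\Gamma'\mid Y_0,x'].$$
Since $\sqrt k/A\le1/2$, the inequalities of Jensen and Hölder show that $\zeta$ is sub-Gaussian given $x'$. So
$$E\psi(Y_1)\le Ef(x')+\varepsilon+3L\sqrt{6k}/A\le Ef(x')+2\varepsilon.$$
On the other hand, $E\psi(Y_1)=E\psi(y_1)\ge Ef(x)-\varepsilon$. This proves (7).

Now index the ordered pairs in $X$ by $j$. Put $u_j=x_j-x_j'$ and $\alpha_j=|f(x_j)-f(x_j')|$. The randomised choices of $j$ given $\gamma$ form a convex, weak-* compact set. The minimax theorem and (7) give
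$$\inf_{(w_j)}E\max_j\big[\alpha_j+\langle w_j,\gamma/A-u_j\rangle\big]\le3\varepsilon.$$
Thus some convex $\varphi$ has $\varphi(u_j)\ge\alpha_j$ for all $j$, and $E\varphi(\gamma/A)\le4\varepsilon$. Replace $\varphi$ by its even part, which has the same properties and is nonnegative.

The symmetric convex set $\{\varphi\le16\varepsilon\}$ contains $\gamma/A$ with probability at least $3/4$. The mean and median of a Gaussian seminorm are comparable, so the gauge of this set has $E\|\gamma\|\le CA$. It also has $\|x-x'\|\ge1$ whenever $x,x'\in X$ and $|f(x)-f(x')|>16\varepsilon$.

Seminorms with $E\|\gamma\|\le CA$ form a compact set, so one of them has this property on all of $B^d$. Subdividing segments gives $|f(x)-f(x')|\le16\varepsilon(1+\|x-x'\|)$. By (2), $W_{16\varepsilon}(f)\le C\varepsilon A\le CL\sqrt k$. ∎

## Conclusions

For bounded inputs and finite precision, the functions that survive a Gaussian projection are the landmark rules, up to approximation and a polynomial change of dimension. On the sphere at constant precision, they are equivalently the functions of small width. Any further structure that is benign in this sense must fall within these descriptions.

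One quantitative gap remains. At very fine precision, we have shown only that the optimal sensitivity $\Lambda$ lies between the orders $\sqrt k$ and $k\ln(2k/\sigma)$ at fixed accuracy. We have also made no claim that the landmarks or the seminorm can be found efficiently.
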